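# A Volume Barrier for Classifier Anonymization with Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-extractor Optimization through Classifier Anonymization (FOCA; Sato et al., 2019) trains features against weak classifiers refitted on small batches, and is expected to gather each class at a point. We bound how close its update rule can come when the features are free variables and each weak classifier is a stationary point of a ridge-penalized batch loss. No step decreases the volume of the simplex spanned by the $n$ features. This holds for differentiable classifiers of any depth, any differentiable loss, any batches and any learning rates. For $C$ classes and affinely independent features, which need dimension at least $n-1$, within-class scatter $\varepsilon$ therefore requires between-class scatter $\Omega(\varepsilon^{-(n-C)/(C-1)})$. A symmetric example shows that the exponent and the constant are sharp. On that example, differentiating through the weak classifiers lowers the cost to $O(\log(1/\varepsilon))$. We also treat narrower features for two classes and linear classifiers. In particular, under the softmax loss, the averaged dynamics never turns non-collinear features into two separate points.

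## 1. Introduction

When the features of each class lie near one point, a few samples suffice to train a classifier on them. Sato et al. (2019) observed such *point-like* features under FOCA, which discards the classifier at every step and fits a new one to a small batch. Their Proposition 3.2 derives the property from an optimality hypothesis, for two classes, the squared loss and linear classifiers. They left multi-layered classifiers open. They also suggested that softmax causes the nearly one-dimensional classes seen in their experiments.

A closely related phenomenon is now called neural collapse (Papyan et al., 2020), and it is usually analyzed with the features as free variables (Mixon et al., 2020). The closest results use a linear classifier fitted to the *entire* dataset (Han et al., 2022). In that setting, without a feature penalty, Tirer et al. (2023) proved that within-class scatter falls while between-class scatter rises. Li and Huang (2026) and Yang et al. (2026) derived closed equations for the feature Gram matrix. Xu and Liu (2023) showed that, without a feature penalty, a small loss does not force collapse.

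Conservation laws can rule collapse out. Examples are layer balancedness in joint gradient flow (Du et al., 2018) and the constant covariance of self-predictive learning (Tang et al., 2023). These are matrix identities for continuous time. FOCA takes finite steps, uses different batches for the classifier and the features, and can shrink every within-class direction at once (Section 4.1). We know of no earlier lower bound that covers it. We ask two questions: a) *How point-like can the FOCA update make the features, if the classifier may be arbitrarily deep?* b) *Which parts of the algorithm impose the limit?*

For the first question, we show that with free features and stationary weak classifiers, the volume of the feature simplex never decreases (Section 3.1). Affinely independent features can therefore concentrate only if the class means move very far apart. Starting from a regular simplex with two classes of 100 samples each, halving the within-class scatter multiplies the between-class scatter by at least $2^{198}$.

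Two further bounds cover narrow features, for two classes and linear classifiers. One is for the squared loss with one sample per class in each batch, stable updates of all features and a linearly separable start (Section 3.2). The other is for the averaged dynamics under softmax (Section 3.3).

For the second question, we give four constructions with linear classifiers and the squared loss (Section 4). They show that the volume bound is sharp, that the exact gradient of the FOCA objective can escape it, that its dimension requirement cannot be lowered, and that for two classes nothing else constrains the update.

Our bounds concern absolute scatter. The *ratio* of within-class to between-class scatter can still vanish as the features grow. The experiments of Sato et al. use convolutional extractors, momentum and early-stopped weak classifiers, and they lie outside our assumptions.

## 2. Optimization Method under Study

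### 2.1 FOCA: a Review

The FOCA objective is the training loss averaged over weak classifiers, each of which minimizes a norm-penalized loss on a small batch. Algorithm 1 of Sato et al. repeats two operations. It fits a classifier to $k$ independent uniform draws from each class. It then freezes that classifier and takes a gradient step for the extractor on another minibatch. The dependence of the classifier on the features is not differentiated.

### 2.2 FOCA with Unconstrained Features

There are $n$ samples in $C$ classes, with $2\le C<n$. The features $f_i\in\mathbb R^d$ are the rows of $F\in\mathbb R^{n\times d}$. We assume the following throughout.

**(A1)** The features are free variables. This is exact for a linear extractor on pairwise orthogonal inputs.

**(A2)** The classifier begins with an affine layer $f\mapsto Wf+w_0$. The loss of sample $i$ is $\ell_i(Wf_i+w_0)$. The differentiable function $\ell_i$ includes all later layers and depends on $i$ only through its class.

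**(A3)** The pair $(W,w_0)$ is a stationary point of
$$\sum_i\pi_i\,\ell_i(Wf_i+w_0)+\frac\lambda2\|W\|^2,\qquad \lambda>0,$$
where $\pi_i$ is the fraction of the batch taken up by sample $i$.

Matrix norms are Frobenius norms. The later layers need not be optimized, and they may change from batch to batch.

Let $G$ have rows $g_i=\nabla\ell_i(Wf_i+w_0)$, and let $\Pi=\operatorname{diag}(\pi_i)$. A **step** is
$$F^+=F-\Omega GW,\qquad \Omega=\operatorname{diag}(\eta_i),\quad \eta_i\ge0.\tag{1}$$
Here $\eta_i$ combines the learning rate with the multiplicity of $i$ in the feature minibatch. A **run** is any sequence of steps. Its batches, rates, values of $\lambda$ and classifier architectures may all be chosen adaptively.

The **flow** is the averaged dynamics in time $\tau$,
$$\dot F=-\mathbb E[GW].\tag{2}$$
The expectation is over batches of $k$ independent uniform draws per class, with one weak classifier for each batch. Solutions are understood to be absolutely continuous.

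Put $q=C-1$. In $\mathbb R^n$, let $P_B$ be the orthogonal projection onto the class-wise constant vectors of sum zero. Let $P_W$ be the orthogonal projection onto the vectors that sum to zero on each class. Their ranks are $q$ and $n-C$. The between-class and within-class scatters are
$$S_B=\|P_BF\|^2/n,\qquad S_W=\|P_WF\|^2/n .$$
The features are point-like when $S_W=0$. Finally, let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp$, and define
$$V(F)=\det\big(O^\top FF^\top O/n\big).$$
Up to a constant, $V(F)$ is the squared $(n-1)$-dimensional volume of the simplex with vertices $f_i$. It is positive exactly when the features are affinely independent, which is the generic case for $d\ge n-1$.

## 3. Mathematical Properties

### 3.1 Classifiers of Any Depth

We begin with a lemma that writes each step as a matrix acting on the sample index. It rests on the usual representer identity. For a linear classifier fitted to all the data, the corresponding flow appears in Li and Huang (2026) and Yang et al. (2026).

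**Lemma 3.1.** *A step has the form $F^+=\Phi F$, where $\Phi\mathbf 1=\mathbf 1$ and*
$$\det\Phi\ \ge\ 1+\frac1\lambda\sum_i\pi_i\eta_i\|g_i\|^2 .$$
*The flow has the form $\dot F=KF$, where $K=\lambda^{-1}\mathbb E[GG^\top\Pi]$ satisfies $K\mathbf 1=0$ and $\operatorname{tr}K\ge0$.*

*Proof.* Stationarity in $W$ and $w_0$ gives
$$\lambda W=-G^\top\Pi F,\qquad G^\top\Pi\mathbf 1=0.\tag{3}$$
Substitution in (1) yields $\Phi=I+\lambda^{-1}\Omega GG^\top\Pi$, and $\Phi\mathbf 1=\mathbf 1$. The identity $\det(I+XY)=\det(I+YX)$ gives
$$\det\Phi=\det\Big(I+\frac1\lambda\sum_i\pi_i\eta_i\,g_ig_i^\top\Big).$$
The sum is positive semidefinite, and $\det(I+X)\ge1+\operatorname{tr}X$ for such a matrix $X$. Substituting (3) in (2) yields $K$, whose trace is $\lambda^{-1}\mathbb E\sum_i\pi_i\|g_i\|^2$. ∎

**Theorem 3.2 (volume barrier).** *Under (A1)–(A3), $V$ is nondecreasing along every run and along the flow. If $F_0$ is the initial feature matrix, then at all times*
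$$\Big(\frac{S_B}{C-1}\Big)^{C-1}\Big(\frac{S_W}{n-C}\Big)^{n-C}\ \ge\ V(F_0).\tag{4}$$

*Proof.* Since $\Phi\mathbf 1=\mathbf 1$, the matrix $\Phi$ is block triangular in the basis $(\mathbf 1/\sqrt n,O)$. Its diagonal blocks are $1$ and $\Phi'=O^\top\Phi O$. Hence $O^\top F^+=\Phi'O^\top F$ and
$$V(F^+)=(\det\Phi)^2\,V(F)\ge V(F).$$

For the flow, put $X=O^\top FF^\top O/n$ and $K'=O^\top KO$. Then $\dot X=K'X+XK'^\top$ and $\operatorname{tr}K'=\operatorname{tr}K$. Jacobi's formula gives $\dot V=2(\operatorname{tr}K)V\ge0$.

Now choose the first $q$ columns of $O$ in the range of $P_B$, and the others in the range of $P_W$. The first $q$ diagonal entries of $X$ sum to $S_B$, and the others sum to $S_W$. By Hadamard's inequality, $V=\det X$ is at most the product of the diagonal entries. The arithmetic–geometric mean inequality, applied to each group, gives (4). ∎

If $V(F_0)>0$, reaching $S_W\le\varepsilon$ thus requires $S_B=\Omega(\varepsilon^{-(n-C)/(C-1)})$. Neither depth nor any schedule of batches, penalties or learning rates improves this. Razin and Cohen (2020) also used a determinant to force norm growth, through its conserved sign in matrix factorization.

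**Corollary 3.3.** *Suppose that $V(F_0)>0$.*

1. *Every finite limit point of a run is affinely independent. In such a limit, no two features coincide and no three are collinear.*
2. *Suppose that between steps the features are multiplied by positive scalars, whose product so far is $\delta$. If $S_B$ stays bounded, then $S_W\ge c\,\delta^{2(n-1)/(n-C)}$ for a constant $c>0$.*

*Proof.* Part 1 follows from the continuity of $V$. For part 2, rescaling by $a$ multiplies $V$ by $a^{2(n-1)}$. So (4) holds with $\delta^{2(n-1)}V(F_0)$ on the right. ∎

Part 2 covers weight decay on the features and normalization of their overall scale. Rescaling alone multiplies $S_W$ by $\delta^2$. Anonymization can raise that exponent by a factor of at most $(n-1)/(n-C)$.

**Variants.** If the bias is also penalized, the first identity in (3) still holds, so $\det(FF^\top)$ is nondecreasing. For a ReLU classifier, the proof applies whenever the step uses the same subgradients $g_i$ that certify (3).

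The next statement needs no condition on the dimension.

**Proposition 3.4.** *A point-like $F$ is an equilibrium of the flow only if every weak classifier has $W=0$.*

*Proof.* Let $\bar\pi=\mathbb E\pi$. At a point-like $F$, the number $g_i^\top Wf_i$ depends on $i$ only through its class. Both $\pi$ and $\bar\pi$ give weight $1/C$ to each class. Therefore (3) gives
$$\sum_i\bar\pi_i\,f_i^\top\dot f_i=-\mathbb E\sum_i\pi_i\,g_i^\top Wf_i=\lambda\,\mathbb E\|W\|^2 .\qquad∎$$

The condition $\dot F=0$ is Eq. (8) of Sato et al., from which they derive the point-like property. In their setting, $W\ne0$ whenever the two classes occupy different points. For $\lambda>0$ that equation therefore has no class-separable point-like solution. This is why we study the cost of approaching one.

### 3.2 Narrow Features under the Squared Loss

Bound (4) is empty when $d\le n-2$. A bound of the same form survives there for the loss, classifier and batches of Sato et al.'s proposition.

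Take two classes with targets $t_i=\pm1$, a linear classifier $w^\top f+w_0$, the loss $\ell_i(z)=\frac12(z-t_i)^2$, and $k=1$. Write $\Delta_{ij}=f_i-f_j$ for a positive sample $i$ and a negative sample $j$. If $\Delta$ is this difference for the batch pair, the weak classifier vanishes at the midpoint of the pair and has
$$w=\kappa\Delta,\qquad \kappa=\frac{2}{\|\Delta\|^2+4\lambda},\qquad \|w\|^2\le2\kappa.\tag{5}$$
Let $\Sigma=F^\top P_WF/n$ be the within-class covariance.

**Theorem 3.5.** *In this setting, let the classes have equal size and let $d\ge2$. Suppose that the initial covariance $\Sigma_0$ is positive definite, and that initially $v_0^\top\Delta_{ij}\ge\gamma>0$ for some $v_0$ and all $i,j$. Consider the flow, or any run in which each step moves all features with a common rate $\eta<1/\|w\|^2$. Then at all times*
$$S_B\Big(\frac{S_W}{d-1}\Big)^{d-1}\ \ge\ \frac{\gamma^2\det\Sigma_0}{4\,v_0^\top\Sigma_0v_0}.\tag{6}$$

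*Proof.* We carry the separating vector along with the features. For one step, put $s=\eta\|w\|^2<1$ and $A=I-\eta ww^\top$, so that $\det A=1-s$. Then
$$\Sigma^+=A\Sigma A,\qquad \Delta_{ij}^+=A\Delta_{ij}+2\eta w .$$
Define $v^+=(1-s)A^{-1}v$. Both $v^\top\Sigma v$ and $\det\Sigma$ are multiplied by $(1-s)^2$, so their ratio is constant. If all $v^\top\Delta_{ij}\ge\gamma$, then $Aw=(1-s)w$ and (5) give
$$v^{+\top}\Delta_{ij}^+=(1-s)\,v^\top\Delta_{ij}+2\eta\kappa\,v^\top\Delta\ \ge\ (1-s)\gamma+s\gamma=\gamma .$$

For the flow, put $M=\mathbb E[ww^\top]$ and $\dot v=Mv-(\operatorname{tr}M)v$. Since $\dot\Sigma=-M\Sigma-\Sigma M$, the same ratio is constant. Also,
$$\frac{d}{d\tau}\,v^\top\Delta_{ij}=\mathbb E\big[2\kappa\,v^\top\Delta-\|w\|^2\,v^\top\Delta_{ij}\big].$$
This is nonnegative at every minimizing pair $(i,j)$ while the minimum is positive. So again all $v^\top\Delta_{ij}\ge\gamma$.

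The class means are at distance $2\sqrt{S_B}$, so averaging over $i,j$ gives $4S_B\|v\|^2\ge\gamma^2$. If $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $\Sigma$, then
$$\frac{\det\Sigma_0}{v_0^\top\Sigma_0v_0}=\frac{\det\Sigma}{v^\top\Sigma v}\le\frac{\mu_1\cdots\mu_{d-1}}{\|v\|^2}\le\frac{4S_B}{\gamma^2}\Big(\frac{S_W}{d-1}\Big)^{d-1}.\qquad∎$$

### 3.3 Features of Any Width under Softmax

With softmax, even unlimited growth does not give point-like classes. Take two classes, a linear classifier and the loss $\ell_i(z)=\log(1+\exp(-t_iz))$, with $t_i=\pm1$. This is the two-class softmax cross-entropy. Let $\beta$ be the positive class mean minus the negative one, and put $D=\|\beta\|$ and $\nu=\beta/D$. Let $\rho$ be the largest distance between two features of the same class.

**Theorem 3.6.** *In this setting, consider the flow with any $d$, any $k$ and any fixed $\lambda>0$. Let $r$ be the affine dimension of the initial features. If $D>2\rho$ at some time, then $D\to\infty$, $\nu\to\nu_\infty$ and $\Sigma\to\Sigma_\infty$, where*
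$$\Sigma_\infty\nu_\infty=0,\qquad \operatorname{rank}\Sigma_\infty=r-1 .$$
*Consequently, no trajectory with $r\ge2$ has both $S_W\to0$ and $\limsup S_B>0$.*

*Proof.* The weak classifier is unique and smooth in $F$, and $\frac\lambda2\|w\|^2\le\log2$. So the flow exists for all time. Write $g_i=-t_ip_i$, where $p_i=1/(1+\exp(t_i(w^\top f_i+w_0)))$.

*Step 1: the means diverge.* For a within-class difference $u=f_i-f_j$, the mean value theorem gives
$$\dot u=-\mathbb E[h\,ww^\top]\,u,\tag{7}$$
where $h=p(1-p)$ for some $p$ between $p_i$ and $p_j$. Thus $\rho$ is nonincreasing.

By (3), the sum of $\pi_ip_i$ has the same value $a>0$ on both classes, and $w=(a/\lambda)\tilde\beta$. Here $\tilde\beta$ is a difference of points in the convex hulls of the two classes, so $\|\tilde\beta-\beta\|\le2\rho$. If $\bar p_\pm$ are the class averages of $p_i$, then
$$\dot D=\mathbb E\big[(\bar p_++\bar p_-)(a/\lambda)\,\nu^\top\tilde\beta\big].\tag{8}$$
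This is positive once $D>2\rho$. If $D$ were bounded, the centered features would stay in a compact set on which (8) is continuous and positive, a contradiction. Hence $D\to\infty$.

*Step 2: estimates for large $D$.* Put $\epsilon=(\log D)/D$. The estimates below are uniform over batches.

The classifier with weight $4\epsilon\nu$ that vanishes midway between the class means has objective $O(\epsilon^2)$. So $\|w\|=O(\epsilon)$, and the batch loss and $a$ tend to zero. Every batch sample eventually has margin at least $1$, which gives $\|w\|\ge2/(D+2\rho)\ge1/D$.

Within a class, $|\log p_i-\log p_j|\le\rho\|w\|$. Each class has batch weight $1/2$, so $p_i=2a(1+O(\epsilon))$ for every $i$. Put $\omega=\mathbb E[a^2]/\lambda$. Lemma 3.1 and (8) now give
$$\|K\|=O(\omega),\qquad \|P_WK\|=O(\epsilon\omega),\qquad \dot D=(4+o(1))\,\omega D .$$
Changing variables from $\tau$ to $D$, we obtain
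$$\int^\infty\omega\,d\tau=\infty,\qquad \int^\infty\epsilon\omega\,d\tau<\infty.\tag{9}$$

*Step 3: the transverse shape survives.* Let $U=P_WF$, which is bounded. Put $P=I-\nu\nu^\top$ and $Y=UP$. Write $\beta=F^\top\chi$ for a fixed vector $\chi$. The class means have the same image under $P$, and $K\mathbf 1=0$, so $KFP=KY$. Therefore
$$\dot\nu^\top=\chi^\top KY/D,\qquad \dot Y=LY-(U\dot\nu)\nu^\top,\qquad L=P_WK-(U\nu)\chi^\top K/D .$$
Each of $\dot\nu$, $L$ and $\dot Y$ is $O(\epsilon\omega)$, hence integrable by (9). Thus $\nu$ and $Y$ converge.

Since $Y\nu=0$, the matrix $Q=YY^\top$ satisfies $\dot Q=LQ+QL^\top$. Fix a large time $\tau_0$. Then $Q=\Psi Q(\tau_0)\Psi^\top$, where $\dot\Psi=L\Psi$ and $\Psi(\tau_0)=I$. As $L$ is integrable, $\Psi$ converges to an invertible matrix. The limit of $Y$ therefore has the rank of $Y(\tau_0)$.

The linear equation $\dot F=KF$, with $K\mathbf 1=0$, preserves the affine dimension $r$. So the rows of $U$ together with $\beta$ span a space of dimension $r$, and $Y(\tau_0)$ has rank $r-1$.

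*Step 4: the axial spread vanishes.* For $u$ as in (7), put $\xi=\nu^\top u$. Then
$$\dot\xi=-\mathbb E[h(\nu^\top w)^2]\,\xi-\mathbb E[h(\nu^\top w)(Pw)^\top u]+\dot\nu^\top u .$$
We have $h\sim2a$, $\|Pw\|\le2\rho a/\lambda$, and $\nu^\top w\sim aD/\lambda\sim\|w\|\ge1/D$. So $\mathbb E[h(\nu^\top w)^2]\ge\omega$ eventually, and the last two terms are $O(\epsilon\omega)$. By (9), $\xi\to0$. Hence $U\nu\to0$, and $U$ has the same limit as $Y$. The claims about $\Sigma=U^\top U/n$ follow.

Finally, $S_W\to0$ and $\limsup S_B>0$ would give $D>2\rho$ at some time. For $r\ge2$ this forces $\Sigma_\infty\neq0$, a contradiction. ∎

Sato et al. observed classes stretched along the radial direction and suggested softmax as the cause. In the present two-class model, the axis between the means is the only direction in which the spread disappears. Softmax alone therefore does not produce the shape they observed.

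## 4. Examples

We now test the bounds with explicit constructions. All of them use linear classifiers and the squared loss.

### 4.1 The Volume Bound Is Sharp

**Motivation.** Theorem 3.2 allows arbitrary classifiers and adaptive batches, so it might be loose. In fact the simplest version of FOCA comes arbitrarily close to it.

**Construction.** Take $d=n$, $k=1$ and $m\ge2$ samples in each class, and put $p=m-1$. Use $\ell_i(z)=\frac12\|z-t_i\|^2$, where $t_i$ is the target of the class of sample $i$. The $C$ class targets form a regular simplex in $\mathbb R^q$, with mean zero and covariance $I_q$. Consider the family
$$F=\sqrt{n\alpha}\,P_B+\sqrt{n\sigma}\,P_W,\qquad \alpha,\sigma>0.\tag{10}$$
On it, $S_B=q\alpha$, $S_W=(n-C)\sigma$ and $V=\alpha^q\sigma^{n-C}$. The case $\alpha=\sigma$ is a regular simplex. Yang et al. (2026) use a similar symmetry reduction for a classifier fitted to all the data.

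**Proposition 4.1.** *The flow preserves the family (10), and $\sigma$ decreases to $0$. Along the flow,*
$$\frac{\alpha}{\alpha_0}=\Big(\frac{\sigma_0}{\sigma}\Big)^{\frac{n-C}{C-1}}\exp\Big[\frac{C\lambda}{C-1}\Big(\frac1\sigma-\frac1{\sigma_0}\Big)\Big].$$
*Hence, at any prescribed $\sigma<\sigma_0$, the ratio of the two sides of (4) tends to $1$ as $\lambda\to0$.*

*Proof.* Write $f_i=Bt_i+u_i$, where $Bt_i$ is the class mean. Then $B^\top B=\alpha I$, $B^\top u_i=0$, $\|u_i\|^2=Cp\sigma$ and $\Sigma=\sigma P_W$. Deviations $u_i$ from different classes are orthogonal.

For a batch $i_1,\dots,i_C$, put $Z=\frac1C\sum_cu_{i_c}t_{i_c}^\top$ and $\bar u=\frac1C\sum_cu_{i_c}$. Then
$$Z^\top Z=p\sigma I,\qquad Z^\top\bar u=0,\qquad \mathbb EZ=0,\qquad \mathbb E[ZZ^\top]=\frac qC\,\sigma P_W .$$
The centered batch features are $(B+Z)t_{i_c}$. With $N=\alpha+p\sigma+\lambda$, the ridge solution and its residuals are therefore
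$$W=\frac{(B+Z)^\top}{N},\qquad w_0=-W\bar u=0,\qquad g_i=\frac{Z^\top u_i-(p\sigma+\lambda)t_i}{N}.\tag{11}$$
It follows that $\dot f_i=N^{-2}\big[(p\sigma+\lambda)Bt_i-\frac qC\sigma u_i\big]$. So the family is preserved, with
$$\dot\alpha=\frac{2\alpha(p\sigma+\lambda)}{N^2},\qquad \dot\sigma=-\frac{2q\sigma^2}{CN^2}.$$
Dividing these equations and integrating gives the formula, since $Cp=n-C$. If $\sigma$ had a positive limit, then $\alpha$ would be bounded and $\dot\sigma$ would stay below a negative constant, which is impossible. ∎

### 4.2 The Exact Gradient Escapes the Barrier

**Motivation.** The barrier could come from the FOCA objective or from freezing the weak classifier. To separate the two, we differentiate through the ridge solution, as Bertinetto et al. (2019) do in meta-learning. Kao et al. (2022) noted that such second-order updates also move the features used to fit the classifier.

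**Construction.** Keep the setting of Section 4.1. Let $J(F)=\mathbb E\sum_i\ell_i(W(F)f_i+w_0(F))$ be the FOCA objective, and follow $\dot F=-\nabla J(F)$.

**Proposition 4.2.** *Start this flow from any member of (10), with scatters $S_B^0$ and $S_W^0$. Then $S_B$ increases, $S_W$ decreases to $0$, and*
$$S_B+S_W\ \le\ S_B^0+S_W^0+C\lambda\log\frac{S_W^0}{S_W}.$$

*Proof.* The smooth function $J$ is invariant under translations of the features. It is also invariant under $F\mapsto\Gamma F\Gamma^\top$ for every permutation matrix $\Gamma$ that preserves the partition into classes. On (10), its gradient therefore has zero column sums and commutes with all such $\Gamma$. These permutations have three orbits on pairs of samples, so the commuting matrices are spanned by $P_B$, $P_W$ and $\mathbf 1\mathbf 1^\top$. Hence the gradient is a combination of $P_B$ and $P_W$, and the family is preserved.

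By (11), $J=nqR/(2N^2)$, where
$$R=(p\sigma+\lambda)^2+p\sigma^2=(m\sigma+\lambda)(p\sigma+\lambda)-\lambda\sigma .$$
Since $\|P_B\|^2=q$ and $\|P_W\|^2=Cp$, the gradient flow reads
$$\dot\alpha=-\frac{4\alpha}{nq}\,\partial_\alpha J=\frac{4\alpha R}{N^3},\qquad \dot\sigma=-\frac{4\sigma}{nCp}\,\partial_\sigma J=-\frac{4q\sigma}{CN^3}\big[(m\sigma+\lambda)\alpha+\lambda\sigma\big].$$
Thus $-q\,d\alpha/d\sigma\le C(p+\lambda/\sigma)$. Integration gives the inequality, and $\sigma\to0$ follows as in Proposition 4.1. ∎

**Comparison.** Take $C=2$, $m=100$, $\alpha_0=\sigma_0=1$ and $\lambda\le1$. The exact gradient halves $S_W$ while keeping $S_B<102$. Every FOCA run that halves $S_W$ from the same start has $S_B\ge2^{198}$, whatever classifiers it uses.

### 4.3 One Dimension Fewer Removes the Barrier

**Motivation.** Theorem 3.2 is informative only for $d\ge n-1$, and Theorem 3.5 assumes $k=1$. Both bounds are independent of $\lambda$. No such bound holds in general for $d=n-2$ and $k=2$, even with uniform batches.

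**Construction.** Take $n=4$, $d=2$, $k=2$ and targets $t=\pm1$. Index the samples by $(t,s)\in\{\pm1\}^2$ and put
$$f_{t,s}=(bt+xs,\ yts),\qquad (b_0,x_0,y_0)=(100,\ 1,\ \tfrac12).$$
Then $S_B=b^2$ and $S_W=x^2+y^2$. The start is linearly separable, and $\Sigma_0$ is positive definite.

**Proposition 4.3.** *For each $\varepsilon\in(0,\frac12)$ and all sufficiently small $\lambda>0$, the flow reaches $S_W\le5\varepsilon^2$ with $89\le b\le111$.*

*Proof.* Reflecting the first coordinate and relabeling $(t,s)\mapsto(-t,-s)$ is a symmetry. So the flow preserves the form of the features up to a vertical translation, and the weak classifiers $w=(w_1,w_2)$ satisfy $\mathbb E[w_1w_2]=0$. Hence
$$\dot x=-x\,\mathbb Ew_1^2,\qquad \dot y=-y\,\mathbb Ew_2^2,\qquad \dot b=\mathbb E[w_1(1-bw_1)].$$
Take $\sqrt\lambda\le\varepsilon$, and follow the flow while $80\le b\le120$ and $x\ge2\varepsilon$. We first show that every batch satisfies
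$$|1-bw_1|\le\frac{4(x+y+\sqrt\lambda)}{b}\le0.1 .\tag{12}$$

Suppose that the batch contains a pair $(1,s),(-1,-s)$. Each batch sample has weight at least $1/4$. Comparison with the classifier $w=(1/b,0)$, $w_0=0$ then bounds each batch residual by $2\sqrt{x^2+\lambda}/b$. The pair has difference $(2(b+xs),0)$, so
$$|w_1(b+xs)-1|\le2\sqrt{x^2+\lambda}/b .$$
This gives $|w_1|\le2/b$, and then (12). Any other batch consists of two points $(1,s),(-1,s)$. There $w_1=b/(b^2+y^2+\lambda)$, and (12) again holds.

With probability $1/2$, the batch has exactly three distinct points, and they are affinely independent. As $\lambda\to0$, the weak classifier tends to their interpolant, uniformly for $x,y\in[\varepsilon,1]$ and $b\in[80,120]$. Two of the points share a target, so the interpolant has $|w_2|y=|w_1|x$. For small $\lambda$, these batches therefore have $|w_2|y\ge0.8\,x/b$ as long as $y\ge\varepsilon$. During that time,
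$$\frac{d}{d\tau}\Big(y^2-\frac{x^2}4\Big)\le(-0.64+0.605)\frac{x^2}{b^2}<0 .$$
Initially $y=x/2$, and $y$ is nonincreasing. Hence $y\le\max(\varepsilon,x/2)=x/2$ throughout.

Now (12) gives $|\dot b|\le8.8\,x/b^2$ and $-\dot x\ge0.81\,x/b^2$. So $|db/dx|<11$, and $b$ stays in $[89,111]$. Thus $x$ reaches $2\varepsilon$ in finite time, and at that time $y\le\varepsilon$. ∎

### 4.4 Volume Is the Only Constraint on Runs

**Motivation.** Runs might obey further restrictions that Lemma 3.1 misses. For two classes they do not.

**Proposition 4.4.** *Take two classes with at least two samples each. The configurations reachable from $F$ by finite runs are exactly*
$$\{\Phi F:\ \Phi\mathbf 1=\mathbf 1,\ \det\Phi\ge1\}.$$
*Linear classifiers with the squared loss and $k=1$ reach all of them, given a free choice of batches, rates and $\lambda$.*

*Proof.* Lemma 3.1 gives one inclusion. For the other, let $\mathbf e_i$ denote the standard basis of $\mathbb R^n$. Fit the classifier to a positive sample $j$ and a negative sample $l$, and update only sample $i$. By (5), this multiplies $F$ by
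$$I+\zeta\,\mathbf e_i(\mathbf e_j-\mathbf e_l)^\top,\qquad \zeta=-\eta_i\kappa g_i .$$
For large $\lambda$, the residual $g_i$ has the sign of $-t_i$. So every $\zeta$ with $t_i\zeta\ge0$ is available.

If $i\notin\{j,l\}$, every real $\zeta$ is available in two steps. When $f_j=f_l$, the move does nothing. Otherwise, first move $f_i$ far enough that $g_i$ changes sign, and then move it back by any desired amount.

The differences $\mathbf e_j-\mathbf e_l$ with $j,l\ne i$ span all $v\perp\mathbf 1$ with $v_i=0$. Composing moves at a fixed $i$ therefore realizes $I+\mathbf e_iv^\top$ for each such $v$.

Let $\mathcal G=\{\Phi:\Phi\mathbf 1=\mathbf 1,\ \det\Phi=1\}$. It acts on the row vectors of sum one as the special affine group. The stabilizer of $\mathbf e_1^\top$ is a copy of $SL_{n-1}(\mathbb R)$, and it is transitive on the other points. It is generated by the elementary matrices $I+\zeta\mathbf e_i(\mathbf e_j-\mathbf e_1)^\top$ with $1,i,j$ distinct, all of which we have realized. The same holds for the stabilizer of $\mathbf e_2^\top$. Together they generate a transitive subgroup that contains a full stabilizer, and such a subgroup is $\mathcal G$ itself.

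Finally, a move with $i=j$ has determinant $1+\zeta$, which takes every value in $[1,\infty)$. Composing it with $\mathcal G$ gives every required $\Phi$. ∎

If $F$ has affine dimension at most $n-2$, every configuration with the same affine hull equals $\Phi F$ for some $\Phi\in\mathcal G$. This is because $SL_n(\mathbb R)$ is transitive on linearly independent tuples of fewer than $n$ vectors. In the setting of Proposition 4.4, affine independence is therefore exactly the condition under which all runs face a barrier.

## 5. Conclusion

With free features and stationary ridge-penalized weak classifiers, FOCA never reduces the volume of the feature simplex, whatever the depth of the classifier. For affinely independent features, this gives a sharp trade-off between within-class and between-class scatter, with an exponent that grows with the number of samples per class. On a symmetric example, the exact gradient of the same objective pays only a logarithmic cost, so the barrier there comes from freezing the weak classifier.

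Our bounds for narrow features are limited to two classes and linear classifiers. Extending them to more classes or deeper classifiers under uniform batches remains open, as does the effect of momentum, early stopping and parameter sharing in the extractor.
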